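\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\z{\mathbf{z}}
\def\zt{\tilde{\mathbf{z}}}
\def\mt{\tilde{\mu}}

\title{\LARGE \bf
GNE Seeking without Consensus on Multipliers:\\
A Convergence Proof without Invariance Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin, Hong, and Elia recently showed that primal--dual dynamics find a Generalized Nash Equilibrium (GNE) of a strongly monotone game with shared linear equality constraints, even if the agents never exchange multipliers. The dynamics are discontinuous, and their analysis relies on the invariance theory of such systems. We prove their theorem by differentiating one quadratic function. The key observation is that a linear combination of the primal and dual errors obeys a stable first-order filter, driven only by quantities that the usual energy already dissipates. The proof needs no additional assumption, and it also gives an exponential rate.
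\end{abstract}

\section{Introduction}
In a Generalized Nash Equilibrium Problem (GNEP), the decisions of the other agents affect both what an agent pays and what it is allowed to do \cite{debreu,rosen}. Distributed methods such as \cite{yi,bianchi} make the agents agree on the multipliers of the shared constraints, and so compute a variational GNE. Yin, Hong, and Elia \cite{yhe} (see also \cite{yin-long}) dispense with this agreement for linear equality constraints. Their main result \cite[Theorem~1]{yhe} asserts global stability of the equilibrium set and convergence of all trajectories to GNEs.

The argument outlined in \cite{yhe} starts from two facts: differences between copies of a multiplier are conserved, and a squared distance to equilibrium does not increase. The derivative of this distance can vanish away from equilibrium, and the vector field is discontinuous. To conclude, \cite{yhe} follows Cherukuri, Mallada, and Cort\'es \cite{cmc}. On that route, one rewrites the flow as a projected dynamical system, proves uniqueness and continuous dependence, deduces that limit sets are invariant, applies the invariance principle of \cite{bc}, and identifies the largest invariant set. For saddle-point problems, alternatives use maximal monotone operators \cite{goebel} or a piecewise-defined Lyapunov function \cite{cmlc}.

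Quadratic Lyapunov functions with a primal--dual cross term were used by Qu and Li \cite{quli} and by Tang, Qu, and Li \cite{tql}. For inequality constraints, these works change the algorithm to remove the projection, which conflicts with the cross term \cite[Remark~2]{quli}. Closest to our argument is Yin \cite{yin-iss}, who keeps the projection, uses a cross term, and treats the multiplier differences as an input. That analysis covers quadratic games with linear constraints that are all active at the limit.

We borrow the cross term and the input viewpoint, with two changes. We leave the inactive multipliers out of the added term, so that the projection does no harm. We also write the added term as a square, so that positivity is automatic. This has the following consequences:
\begin{enumerate}
\item One computation (Lemma~\ref{lem:strict}) replaces the five steps listed above and proves \cite[Theorem~1]{yhe} in full.
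\item The same computation gives exponential convergence, and stability under perturbations that change the conserved differences.
\end{enumerate}
Lemmas~\ref{lem:eq} and~\ref{lem:energy} have counterparts in \cite{yhe} and are proved here. The proof of the theorem imports only two textbook facts, neither of which concerns dynamics.

\section{Preliminaries}
\subsection{Notations}
Norms are Euclidean and vector inequalities are componentwise. For $b\ge0$, the number $[a]_b^+$ equals $0$ if $b=0$ and $a<0$, and equals $a$ otherwise. Checking these two cases gives, for every $b^\star\ge0$,
\begin{equation}\label{eq:proj}
(b-b^\star)[a]_b^+\le(b-b^\star)a,
\qquad \big|[a]_b^+\big|\le|a|.
\end{equation}
On vectors, $[\cdot]^+$ acts componentwise. An index set used as a subscript selects entries of a vector or columns of a matrix.

\subsection{Generalized Nash Equilibrium Problems (GNEPs)}
There are $N$ agents with joint decision $\z=(z_1,\dots,z_N)\in\R^n$. They share the constraints $A\z=\mathbf c$, where $A\in\R^{p\times n}$. Each agent holds the rows in which its variables appear, and each row is held by some agent. Let the matrix $R_v$ select the $m_v$ rows of agent $v$. This agent solves
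\begin{equation}\label{eq:game}
\begin{aligned}
\min_{z_v}\quad & f_v(z_v,\z_{-v})\\
\text{s.t.}\quad & h_v(z_v)\le0,\quad R_v(A\z-\mathbf c)=0.
\end{aligned}
\end{equation}
A point $\z^\star$ is a \emph{GNE} if each $z_v^\star$ solves \eqref{eq:game} given $\z^\star_{-v}$.

Let $B_v$ consist of the columns of $R_vA$ that multiply $z_v$, and put $B=\operatorname{diag}(B_1,\dots,B_N)$. Stack the $R_v$ into $R\in\R^{m\times p}$, where $m=\sum_v m_v$. The way the rows are held gives
\begin{equation}\label{eq:RB}
A=R^\top B,\qquad \|\eta\|\le\|R\eta\|\le\sqrt N\|\eta\|
\end{equation}
for all $\eta\in\R^p$. Stack the gradients $\nabla_{z_v}f_v$ into $F(\z)$ and the $h_v$ into $h(\z)\in\R^q$. Let $H(\z)\in\R^{n\times q}$ have columns $\nabla h_j(\z)$, and set
\[
K=\{\z \mid A\z=\mathbf c,\ h(\z)\le0\}.
\]
We use the following hypotheses from the setting of \cite{yhe}.

\begin{assumption}\label{ass:convex}
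Each $f_v$ and each component of $h_v$ is convex and continuously differentiable in $z_v$. The maps $F$ and $H$ are Lipschitz on bounded sets.
\end{assumption}

\begin{assumption}\label{ass:mono}
For some $\delta>0$ and all $\z,\z'$,
\[
(\z-\z')^\top(F(\z)-F(\z'))\ge\delta\|\z-\z'\|^2.
\]
\end{assumption}

\begin{assumption}\label{ass:licq}
The set $K$ is nonempty, and the Linear Independence Constraint Qualification (LICQ) holds at each GNE $\z$: the rows of $A$ and the gradients $\nabla h_j(\z)$ with $h_j(\z)=0$ are linearly independent.
\end{assumption}

The LICQ in \cite{yhe} may also be read agent by agent. That version implies ours, since the $v$-th block of a linear dependence is a linear dependence among the constraints of agent $v$. Remark~\ref{rem:nolicq} treats weaker qualifications.

\subsection{Variational Inequalities}
The two textbook facts are the following.

\emph{Fact 1} \cite[Theorem~2.3.3]{fp}. If $G$ is continuous and strongly monotone on a nonempty closed convex set $K$, then some $\z^\star\in K$ satisfies $(\z-\z^\star)^\top G(\z^\star)\ge0$ for all $\z\in K$.

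\emph{Fact 2} (KKT theorem \cite{bertsekas}). In a continuously differentiable convex program, the KKT conditions imply optimality. Conversely, they hold at a minimizer if LICQ holds there or if Slater's condition holds.

\section{The Fully Distributed Algorithm}
Algorithm~\ref{alg} is the method of \cite{yhe} with all agents stacked. Agent $v$ updates the blocks $z_v,\lambda_v,\mu_v$ of the state $x=(\z,\lambda,\mu)\in X:=\R^n\times\R^m\times\R^q_{\ge0}$.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x(0)\in X$
\STATE $\dot\z=-F(\z)-B^\top\lambda-H(\z)\mu$
\STATE $\dot\lambda=R(A\z-\mathbf c)$
\STATE $\dot\mu=[h(\z)]^+_\mu$
\end{algorithmic}
\caption{Dynamics of \cite{yhe} in Stacked Form}\label{alg}
\end{algorithm}

A \emph{trajectory} is a locally absolutely continuous map $[0,\infty)\to X$ that satisfies these equations almost everywhere. All relations involving time derivatives are meant almost everywhere. Since $R$ is injective, $x^\star\in X$ is an equilibrium exactly when
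\begin{equation}\label{eq:kkt}
\begin{gathered}
F(\z^\star)+B^\top\lambda^\star+H(\z^\star)\mu^\star=0,\\
\z^\star\in K,\qquad h(\z^\star)^\top\mu^\star=0.
\end{gathered}
\end{equation}
Block by block, these are the KKT conditions of \eqref{eq:game}. Hence $\z^\star$ is a GNE at every equilibrium.

By line~3, each trajectory stays in a \emph{slice}
\[
X_\ell=\{x\in X\mid\lambda\in\ell+\operatorname{range}R\},\qquad \ell\in\R^m.
\]
This is the conservation law of \cite{yhe}, whose Lyapunov function measures stability within one slice. We prove stability both in that sense and in the following one.

\begin{definition}\label{def:stable}
The equilibrium set is \emph{globally stable} if each equilibrium is Lyapunov stable in $X$ and each trajectory converges to an equilibrium.
\end{definition}

In particular, every neighborhood of the equilibrium set then contains all trajectories that start in some smaller neighborhood of that set.

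\subsection{Convergence Analysis}
We first locate the limit, using the price-directed parametrization of Nabetani, Tseng, and Fukushima \cite{ntf}.

\begin{lemma}\label{lem:eq}
Every slice $X_\ell$ contains an equilibrium.
\end{lemma}

\begin{proof}
Fact~1 gives $\z^\star\in K$ with
\begin{equation}\label{eq:vi}
(\z-\z^\star)^\top(F(\z^\star)+B^\top\ell)\ge0\qquad\forall\,\z\in K.
\end{equation}
Let $\z$ arise from $\z^\star$ by a feasible move of one agent $v$. Then $B(\z-\z^\star)=0$, so $\z\in K$ by \eqref{eq:RB}, and \eqref{eq:vi} reads $(z_v-z_v^\star)^\top\nabla_{z_v}f_v(\z^\star)\ge0$. By convexity, $\z^\star$ is a GNE, so LICQ holds there. As \eqref{eq:vi} says that $\z^\star$ minimizes a linear function on $K$, Fact~2 gives $\nu\in\R^p$ and $\mu^\star\ge0$ with $h(\z^\star)^\top\mu^\star=0$ and
\[
F(\z^\star)+B^\top\ell+A^\top\nu+H(\z^\star)\mu^\star=0.
\]
This is \eqref{eq:kkt} with $\lambda^\star=\ell+R\nu$.
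\end{proof}

Now fix any equilibrium $x^\star$, and write $\zt=\z-\z^\star$, $\mt=\mu-\mu^\star$, and $H^\star=H(\z^\star)$. Given a trajectory, choose any splitting $\lambda(0)-\lambda^\star=R\eta(0)+\Delta$, and let $\dot\eta=A\zt$. Then
\begin{equation}\label{eq:split}
\lambda(t)-\lambda^\star=R\eta(t)+\Delta\qquad\forall\,t\ge0.
\end{equation}
If the trajectory lies in the slice of $x^\star$, we can take $\Delta=0$. With the constant $d=B^\top\Delta$, line~2 and \eqref{eq:kkt} give
\begin{equation}\label{eq:err}
\begin{split}
\dot\z={}&-[F(\z)-F(\z^\star)]-A^\top\eta\\
&-H(\z)\mu+H^\star\mu^\star-d.
\end{split}
\end{equation}
Put $w=(\zt,\eta,\mt)$ and $V=\frac12\|w\|^2$. The next lemma is the classical energy estimate \cite{ahu,cmc,yhe}, with its negative terms kept.

\begin{lemma}\label{lem:energy}
$\dot V\le-\delta\|\zt\|^2+\mu^\top h(\z^\star)-\zt^\top d$.
\end{lemma}

\begin{proof}
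Insert \eqref{eq:err} into $\dot V=\zt^\top\dot\z+\eta^\top A\zt+\mt^\top\dot\mu$. The terms with $A$ cancel, and the term with $F$ is at most $-\delta\|\zt\|^2$. Convexity of $h$ and \eqref{eq:proj} give
\begin{align*}
-\zt^\top H(\z)\mu&\le(h(\z^\star)-h(\z))^\top\mu,\\
\zt^\top H^\star\mu^\star&\le(h(\z)-h(\z^\star))^\top\mu^\star,\\
\mt^\top\dot\mu&\le h(\z)^\top(\mu-\mu^\star).
\end{align*}
Since $h(\z^\star)^\top\mu^\star=0$, the right sides sum to $\mu^\top h(\z^\star)$.
\end{proof}

Let $J=\{j\mid h_j(\z^\star)=0\}$ and let $I$ be its complement, so that $\mu_I^\star=0$. Define two linear functions of $w$:
\begin{equation}\label{eq:us}
u=(\zt,\mt_I),\qquad s=\zt+A^\top\eta+H_J^\star\mt_J.
\end{equation}
Lemma~\ref{lem:energy} dissipates $u$, and the rest of $w$ is visible in $s$. The point of this choice is that $\dot s=-s+O(\|u\|)$ when $d=0$.

\begin{lemma}\label{lem:strict}
For each $\rho>0$ there are $\epsilon,\kappa,C>0$, depending only on the game, $x^\star$, and $\rho$, such that $W=V+\epsilon\|s\|^2$ satisfies
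\[
\dot W\le-\kappa W+C\|d\|^2\qquad\text{whenever }\|w\|\le\rho.
\]
\end{lemma}

\begin{proof}
For $j\in I$ we have $0\le\mu_j=\mt_j\le\rho$, so $\mu_jh_j(\z^\star)\le-\mt_j^2\,|h_j(\z^\star)|/\rho$. Let $a>0$ be the least of $\delta$ and the numbers $|h_j(\z^\star)|/\rho$, $j\in I$. By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:V}
\dot V\le-a\|u\|^2+\|u\|\|d\|\le-\tfrac a2\|u\|^2+\tfrac1{2a}\|d\|^2.
\end{equation}

Next, differentiate $s$ using \eqref{eq:err}, and add $s$. The terms $A^\top\eta$ and $H^\star_J\mt_J$ cancel, leaving
\begin{align*}
\dot s+s={}&\zt+A^\top A\zt-[F(\z)-F(\z^\star)]\\
&-[H(\z)-H^\star]\mu+H_J^\star\dot\mu_J-H_I^\star\mt_I-d.
\end{align*}
For $j\in J$, \eqref{eq:proj} gives $|\dot\mu_j|\le|h_j(\z)-h_j(\z^\star)|$. On $\|w\|\le\rho$, the vector $\mu$ is bounded and $F,H,h$ are Lipschitz. Hence $\|\dot s+s\|\le L\|u\|+\|d\|$ for some $L>0$, and
\begin{equation}\label{eq:s}
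\begin{split}
\tfrac{\mathrm d}{\mathrm dt}\|s\|^2&\le-\|s\|^2+\|\dot s+s\|^2\\
&\le-\|s\|^2+2L^2\|u\|^2+2\|d\|^2.
\end{split}
\end{equation}
Take $\epsilon=a/(8L^2)$ and $C=1/(2a)+2\epsilon$. Adding $\epsilon$ times \eqref{eq:s} to \eqref{eq:V} yields
\begin{equation}\label{eq:W}
\dot W\le-\big(\tfrac a4\|u\|^2+\epsilon\|s\|^2\big)+C\|d\|^2.
\end{equation}

If $u=0$ and $s=0$, then $A^\top\eta+H_J^\star\mt_J=0$, so $w=0$ by LICQ. The expression in parentheses is therefore a positive definite quadratic form in $w$. It dominates $\kappa W$ for some $\kappa>0$, because $W$ is also a quadratic form in $w$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:convex}--\ref{ass:licq}, Algorithm~\ref{alg} has a globally stable equilibrium set, and $\z(t)$ tends to a GNE along each trajectory. More precisely, each slice contains exactly one equilibrium $x^\star$. Every trajectory in that slice converges exponentially to $x^\star$ and satisfies
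\begin{equation}\label{eq:bound}
\|x(t)-x^\star\|\le\sqrt N\,\|x(0)-x^\star\|\qquad\forall\,t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Convergence.} Fix a slice and take $x^\star$ from Lemma~\ref{lem:eq}. For a trajectory in this slice choose $\Delta=0$, so that $d=0$. By \eqref{eq:RB} and \eqref{eq:split},
\[
\|w\|\le\|x-x^\star\|\le\sqrt N\|w\|.
\]
By Lemma~\ref{lem:energy}, $\|w\|$ does not increase, which proves \eqref{eq:bound}. Lemma~\ref{lem:strict} with any $\rho>\|w(0)\|$ then applies at all times, and
\[
\|w(t)\|^2\le2W(t)\le2W(0)e^{-\kappa t}.
\]
Thus $x(t)\to x^\star$ exponentially, and $\z^\star$ is a GNE. Applied to constant trajectories, this shows that the slice has no other equilibrium.

\emph{Stability in $X$.} Let $x^\star$ be any equilibrium and put $r=\|x(0)-x^\star\|$. Choose $\eta(0)=0$ and $\Delta=\lambda(0)-\lambda^\star$, so that $\|w(0)\|\le r$ and $\|\Delta\|\le r$. As long as $\|w\|\le1$, Lemma~\ref{lem:strict} with $\rho=1$ gives
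\[
\|w(t)\|^2\le2W(0)+2C\|d\|^2/\kappa\le M^2r^2,
\]
where $M\ge1$ does not depend on the trajectory. If $r<1/M$, then $\|w\|$ never reaches $1$. By \eqref{eq:split}, $\|x(t)-x^\star\|\le(\sqrt NM+1)r$ for all $t\ge0$.
\end{proof}

The proof is complete. The following remarks are supplements and are not used in it.

\begin{remark}[Without LICQ]\label{rem:nolicq}
Under Assumptions~\ref{ass:convex} and~\ref{ass:mono} alone, \eqref{eq:bound} and convergence to an equilibrium hold in any slice that contains an equilibrium $x^\star$. Indeed, Lemma~\ref{lem:energy} and \eqref{eq:W} did not use LICQ. With $\Delta=0$, they give \eqref{eq:bound} and show that $\|u\|^2+\|s\|^2$ is integrable. So $w(t_k)\to\bar w$ for some $t_k\to\infty$, where $u$ and $s$ vanish at $\bar w$. By \eqref{eq:us}, the corresponding state $\bar x$ satisfies \eqref{eq:kkt}. Lemma~\ref{lem:energy}, centered at $\bar x$, shows that $\|w-\bar w\|$ does not increase, so $x(t)\to\bar x$. Under Slater's condition, the proof of Lemma~\ref{lem:eq} provides $x^\star$ in every slice.
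\end{remark}

\begin{remark}[Existence of trajectories]
A projected system with a Lipschitz field on a closed convex polyhedron has a solution on $[0,\infty)$ from every initial point \cite[Theorem~2.5]{nz}. As in \cite[Lemma~4.3]{cmc}, apply this on $X$ after composing the unprojected field with the projection onto a ball. Center the ball at the equilibrium $x^\star$ of the initial slice, with radius larger than $\sqrt N\|x(0)-x^\star\|$. The bound \eqref{eq:bound} holds up to the first exit time, so there is no exit, and the solution is a trajectory of Algorithm~\ref{alg}.
\end{remark}

\begin{remark}[The rate]
The constants in the exponential bound must depend on $\rho$. For one agent with $F(z)=z$, $h(z)=z^2-1$, and no shared constraint, $z\equiv0$ and $\mu(t)=\max\{\mu(0)-t,0\}$ form a trajectory. Its error takes time $\mu(0)/2$ to halve.
\end{remark}

\section{Multi-Robot Placement Problem}
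In the application of \cite{yhe}, robot $v$ has position $z_v\in\R^2$, anchor $a_v$, and cost
\[
f_v=\|z_v-a_v\|^2+\theta_v\sum_{k\ne v}\omega_{vk}\|z_v-z_k\|^2,
\]
where $\theta_v\ge0$ and $\omega_{vk}$ counts the tasks common to robots $v$ and $k$. Each task prescribes the centroid of its robots. We write the range constraint in the smooth form $h_v=\|z_v-a_v\|^2-r_v^2\le0$, so that Assumption~\ref{ass:convex} holds.

Let $\mathcal L$ be the Laplacian of the weights $\omega_{vk}$, and let $\Theta=\operatorname{diag}(\theta_v)$. The Jacobian of $F$ is $2(\mathbf I_N+\Theta\mathcal L)\otimes\mathbf I_2$. Thus Assumption~\ref{ass:mono} holds exactly when $2\mathbf I_N+\Theta\mathcal L+\mathcal L\Theta$ is positive definite, for example when the $\theta_v$ are equal. Suppose also that some placement meets all tasks with every robot strictly inside its range. Then Remark~\ref{rem:nolicq} gives convergence to a GNE from every initial state, even with redundant tasks. Under Assumption~\ref{ass:licq}, the convergence is exponential.

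\section{Conclusion}
Adding one square to the usual energy gives a strict Lyapunov function for the dynamics of Yin, Hong, and Elia. Their continuous-time theorem then follows by integrating a scalar inequality, with no appeal to invariance principles or to continuous dependence on initial data. We have not treated the discrete-time schemes of \cite{yhe}. It would be natural to ask whether the same function gives rates for them.

\end{document}
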